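# Local tour constructions approach the Euclidean TSP constant only polynomially fast

Claude

*Autonomous unpublished manuscript*

## Abstract

The known upper bounds for the Beardwood–Halton–Hammersley constant $\beta_2$ come from tours assembled by local decisions, and they improve when each decision takes more points into account. This paper proves that such improvement is at best polynomial. Consider any construction that chooses both its legs and the visiting order of nearby points from the sample within distance $O(r)$, measured in units of the mean spacing. We show that for large $r$ its constant is at least $\beta_2+r^{-A}$, where $A$ is an absolute constant. This holds however much computation each decision uses, while $\beta_2+O(1/r)$ is attainable. We also show that any translation-equivariant rule that guesses the local edges and visiting order of the optimal tour from the points within distance $r$ has error rate at least of order $r^{-2}$. Both proofs rest on a topological obstruction carried by the winding of the tour.

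## 1 Introduction

Throughout, $X$ is a Poisson process of intensity 1 on the square $Q=[0,L]^2$, and $\mathsf{TSP}(X)$ is the length of its shortest closed tour. We write $B(p,s)$ for the disc with centre $p$ and radius $s$. In this normalization the Beardwood–Halton–Hammersley theorem [2, 16] gives the following.

**Theorem 1 (BHH theorem).** *There is a constant $\beta_2$ such that $\mathbb E\,\mathsf{TSP}(X)/L^2\to\beta_2$ as $L\to\infty$.*

Simulations indicate $\beta_2\approx0.7124$, whereas the best published bounds are $0.6421\le\beta_2\le0.8810$ [5]. The upper bounds all come from sweeping the square in strips and repairing the sweep locally. Yu and Carlsson [19], who reorder a few consecutive points at a time, observe that their bound improves with the available hardware. It is natural to ask how quickly *any* local scheme can approach $\beta_2$. If optimal tours had a finite correlation length, one could hope for an error that is exponentially small in the range of the scheme.

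A *route* for a finite set $X\subset Q$ is a sequence of distinct points of $Q$ that includes $X$, closed up by returning from the last point to the first. Its points outside $X$ are *waypoints*, and the segments between consecutive points are *legs*. Waypoints allow a local rule to cross a large empty region.

**Definition 2.** A *construction of range $r$* measurably assigns to every finite $X\subset Q$ a route whose legs have length at most $r$, in such a way that:

- **(L1)** for each $p\in Q$, the legs ending at $p$, if any, are determined by $p$ and $X\cap B(p,r)$;
- **(L2)** if $u,v,w\in X$ are within distance $r$ of one another, the one visited second is determined by $u,v,w$ and $X\cap B(u,2r)$.

The rule may change with $L$ and from place to place, and there is no limit on its running time. Write $\mathsf{len}(X)$ for the length of the route, and put
$$\beta_2(r)=\liminf_{L\to\infty}\ \inf\ \mathbb E\,\mathsf{len}(X)/L^2,$$
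where the infimum is over constructions of range $r$. Our main result is:

**Theorem 3.** *There are absolute constants $A$ and $r_0$ such that, for all $r\ge r_0$,*
$$\beta_2+r^{-A}\ \le\ \beta_2(r)\ \le\ \beta_2+\frac{180}{r}.$$

The upper bound is Karp's partitioning scheme [11], and the lower bound is new. It shows that the range needed to come within $\varepsilon$ of $\beta_2$ grows at least like a power of $1/\varepsilon$.

The second result concerns the optimal tour itself, started at the point of $X$ farthest from the centre of $Q$. The *pattern* of a Delaunay triangle of $X$ is the list of directed tour edges that meet the closed triangle, in order of traversal. A list is identified with the same list traversed backwards. A *guessing rule of radius $r$* is a measurable, translation-equivariant map that receives a triangle and the points of $X$ within distance $r$ of it, and returns a pattern.

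**Theorem 4.** *There are absolute constants $c_0>0$ and $r_0$ such that, if $r\ge r_0$ and $L\ge200r$, every guessing rule of radius $r$ is wrong on at least $c_0L^2/r^2$ Delaunay triangles in expectation.*

Thus the optimal tour, regarded as a visiting order, has no finite correlation length. Both theorems involve the local visiting order as well as the edges, and we do not prove them for edges alone. Neither changes the numerical bounds on $\beta_2$.

### 1.1 Related work

The strip bound $\beta_2\le0.92117$ of [2] was lowered by Steinerberger [17], Yu and Carlsson [19], Gaudio and Guan [7], and Dong and Cao [5]. Gaudio and Guan also used simulation to estimate the limits of tuple reordering for several small tuple sizes.

The closest earlier theorem is Rhee's [15], which shows that the boundary of a square adds a positive second-order term to the expected tour length. It concerns squares that are solved independently, whereas Theorem 3 allows overlapping and adaptive decisions. Frieze and Pegden [6] separate $\beta_2$ from related constants by planting special configurations. A planted configuration that extends over distance $r$ is exponentially unlikely, so that method does not give a polynomial gap.

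Physicists have argued both that the planar random TSP is not critical [4] and that it is [10]. Theorem 4 is a rigorous statement in the direction of the second view. Su [18] recently proved a central limit theorem for the tour length by a method that avoids the question of whether the tour is locally determined.

Several ideas below are borrowed. Holroyd, Schramm and Wilson [8] used a height function to show that 3-colourings of the square lattice cannot be generated too locally, and Section 4 follows that strategy. Winding serves as a height function in the theory of spanning trees [12]. Lemma 7 uses Banchoff's count of critical points [1], and Lemma 10 is a geometric form of the isolation lemma [3, 14].

## 2 Background

The simplest constructions ignore the sample and visit the square in a fixed order, as the strips of [2] do. These have an explicit floor.

**Proposition 5.** *Let $f:[0,L^2]\to Q$ be a measure-preserving bijection. Visiting $X$ in the order given by $f$ has expected length at least $(8/(3\pi)-o(1))L^2$, where $8/(3\pi)=0.8488\ldots$*

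*Proof.* The expected length is at least $\iint_{s<s'}e^{-(s'-s)}|f(s)-f(s')|\,ds\,ds'$. Substitute
$$e^{-(s'-s)}=\iint_{a<s,\ b>s'}e^{-(b-a)}\,da\,db$$
and integrate first over $s,s'\in[a,b]$. The set $f([a,b])$ has area $m=b-a$. By Riesz's rearrangement inequality [13], the mean distance between two of its points is at least that for a disc of area $m$, namely $\frac{128}{45\pi}\sqrt{m/\pi}$. The expected length is therefore at least
$$\int_0^{L^2}(L^2-m)\,e^{-m}\,\frac{m^2}{2}\cdot\frac{128}{45\pi}\sqrt{\frac m\pi}\,dm=\Big(\frac8{3\pi}-o(1)\Big)L^2.\qquad\square$$

The tuple schemes of [5, 19] adapt the order to the sample. They become constructions of finite range, at arbitrarily small extra cost, if each strip is restarted at regularly spaced waypoints.

*Proof of the upper bound in Theorem 3.* Divide $Q$ into square cells of side $a\in[r/20,r/10]$, with an even number along each side. Fix a cycle through the cells in which consecutive cells are adjacent. In each cell, start from a waypoint at the centre and visit the sample points in the order of their optimal tour. This is a construction of range $r$.

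Karp [11] showed that the optimal tour of the points in a rectangle is no longer than the part of the global optimal tour inside it plus $3/2$ times its perimeter. The connecting legs add less than $3a$ per cell. Hence $\mathsf{len}(X)\le\mathsf{TSP}(X)+9L^2/a$. $\square$

The lower bound uses the *winding* of a tour, which is the direction of its edges followed continuously as a real number. For a nearly optimal construction, (L1) and (L2) make winding differences computable along any curve. The winding at a point then cannot depend on the sample in a surrounding annulus.

On the other hand, rotating the sample in a disc preserves all distances inside the disc, so a nearly optimal tour has to rotate with it. After a full turn the sample is back where it began, but the winding has increased by $2\pi$. The next section makes this contradiction quantitative.

## 3 A lower bound for constructions of finite range

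Put $t=r^{-A}$. Suppose that $L\ge r^A$ and that some construction of range $r$ satisfies
$$\mathbb E\,\mathsf{len}(X)\le\mathbb E\,\mathsf{TSP}(X)+tL^2.\tag{1}$$
We will reach a contradiction for a suitable absolute $A$ and all large $r$. By Theorem 1, this proves the lower bound in Theorem 3.

The letters $C,c$ denote positive absolute constants. They may change from line to line but never depend on $A$. We take $r$ large in terms of $A$, so that terms of the form $e^{-cr}$ are at most $t$. A quantity is *negligible* if it is at most $r^Ct^c$. Set
$$\ell=r/100,\qquad R=500r.$$

Let $T$ be the tour of $X$ obtained by skipping the waypoints. Its *closing edge* joins the last sample point to the first. Three points are *$\zeta$-flat* if they lie in a strip of width $\zeta$. A disc of radius $Cr$ contains a $\zeta$-flat triple of sample points with probability at most $r^C\zeta$. We ignore null events, such as collinear triples and cocircular quadruples.

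### 3.1 Long edges and crossings

Call a lattice point $x\in\mathbb Z^2\cap Q$ *fair* if:

- **(a)** $B(x,4R)$ lies in $Q$ and contains at most $60R^2$ sample points, and every disc of radius $\ell$ inside it contains a sample point;
- **(b)** every edge of $T$ that meets $B(x,4R)$ has length at most $2\ell$, replaces a piece of the route of length at most $4\ell$, and is not the closing edge;
- **(c)** no two of these edges cross.

**Lemma 6.** *The expected proportion of lattice points that are not fair is negligible.*

*Proof.* Lattice points near $\partial Q$ form a proportion $O(R/L)$. Elsewhere (a) fails with probability at most $Ce^{-cr^2}$.

*Long edges.* Tile $Q$, apart from a margin of width less than 3, by squares of side 3. Call a square *marked* if it contains exactly 100 sample points, one within $10^{-9}$ of each vertex of a fixed regular 100-gon of radius $10^{-2}$ at its centre. Squares are marked independently with a fixed positive probability.

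Consider any tour of $X$ that has an edge $ab$ longer than $\ell$ with a marked square within distance 10 of its middle third. We claim that exchanging at most three edges shortens this tour by at least $c$.

If three consecutive vertices of the tour lie in the marked square, removing the middle one saves a fixed positive amount. Inserting it into $ab$ costs at most $C/\ell$, which proves the claim in this case.

Otherwise the tour leaves the 100 points at least 50 times. Two of the leaving edges, $p\to p'$ and $q\to q'$, then have directions within $2\pi/50$ of each other. Let their lengths be $s\le s'$, so that $s>1$. We have $|pq|<0.03$ and $|p'q'|\le|pq|+(s'-s)+2\pi s/50$. Replacing these two edges by $pq$ and $p'q'$ therefore saves more than 1.

Starting from $T$, make such exchanges until no edge $ab$ of this kind remains. Let $\Psi=\sum_e(|e|-\ell)_+$, summed over the current tour. An exchange that saves $g\ge c$ lowers $\Psi$ by at most $g+3\ell\le Crg$. By (1), the expected total saving is at most $tL^2$.

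A segment of length $s\ge\ell$ has no marked square near its middle third with probability at most $Ce^{-cs}$. Summing over pairs of sample points, the final value of $\Psi$ has expectation at most $CL^2\int_\ell^\infty s^2e^{-cs}ds\le tL^2$. Hence $\mathbb E\Psi\le r^CtL^2$ for $T$ itself. An edge $e$ longer than $2\ell$ comes within $4R$ of at most $r^C(|e|-\ell)$ lattice points, so such edges spoil a negligible proportion.

Each remaining edge that replaces a piece of route longer than $4\ell$ contributes at least $2\ell$ to $\mathsf{len}(X)-\mathsf{TSP}(X)$. These edges and the closing edge also spoil a negligible proportion.

*Crossings.* Put $\zeta=t^{1/3}$. Consider the crossing pairs of edges of length at most $2\ell$ whose four endpoints contain no $\zeta$-flat triple. Choose a maximal family of such pairs in which no edge is used twice, and uncross them one after another.

Suppose that $ab$ and $a'b'$ cross at $p$ and are replaced by $aa'$ and $bb'$. If $|ap|\ge|ab|/2$, then $p$ is at distance at least $\zeta/2$ from the line $aa'$. Otherwise the same holds for the line $bb'$. In either case the saving is at least $\zeta^2/(16\ell)$.

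By (1), the family has expected size at most $16\ell t^{1/3}L^2$. Every crossing pair under consideration shares an edge with a member of the family. The other crossings of short edges involve a $\zeta$-flat triple, which occurs near a given lattice point with negligible probability. $\square$

### 3.2 The winding function

Consider all Delaunay triangles that meet $B(x,3R)$ for some fair $x$. By (a) they cover these discs and have circumradius at most $\ell$. By (c), the tour cuts each of them into convex cells whose corners all lie on $T$. Triangulate each cell by diagonals from its lexicographically first corner. We call the resulting triangles, edges and vertices *fine*.

The tour orders the fine vertices, so every fine triangle has a *middle* corner, the one visited second. A fine vertex is *inner* if fine triangles surround it. An inner vertex has both an earlier and a later neighbour, namely its neighbours along $T$. It is therefore the middle corner of an even number of triangles, and this number is at least 2. We call it a *saddle* if the number is at least 4.

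A lattice point $x$ is *regular* if it is fair and $B(x,3R)$ contains no saddle.

**Lemma 7.** *The expected proportion of lattice points that are not regular is negligible.*

*Proof.* Give each corner of each fine triangle the weight
$$(\text{its angle})-\pi\,\mathbf 1\{\text{it is the middle corner}\}.\tag{2}$$
The weights in a triangle sum to 0. Those at a vertex sum to at most $-2\pi$ for a saddle, to 0 for any other inner vertex, and to at most $2\pi$ for a non-inner vertex. So there are no more saddles than non-inner vertices.

The lattice point nearest to a non-inner vertex is not fair. By (a) and (b), each lattice point is nearest to at most $r^C$ fine vertices. Each saddle spoils at most $CR^2$ lattice points, and Lemma 6 completes the proof. $\square$

Let $x$ be regular. Suppose that $e$ and $e'$ are sides of a fine triangle, with $e'$ following $e$ counterclockwise around their common corner. Define the increment from $e$ to $e'$ to be the weight (2) of that corner, and the reverse increment to be its negative.

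The increments sum to zero around each triangle and around each vertex in $B(x,3R)$. Since a disc is simply connected, they are the differences of a real function $h$ on the fine edges meeting the interior of $B(x,3R)$. This function is unique up to an additive constant.

**Lemma 8.** *Let $x$ be regular for $X$.*

1. *The function $h$ is constant along each edge of $T$. At a vertex of $T$ it changes by the signed turning angle, taken in $(-\pi,\pi)$.*
2. *Suppose that $x$ is also regular for $X'$, and that $X$ and $X'$ agree within distance $3r$ of a curve $\Gamma\subset B(x,3R)$ joining two tour edges. Then the increment of $h$ along $\Gamma$ is the same for $X$ and $X'$.*

*Proof.* For the first part, let $v$ be a fine vertex at which $T$ turns through $\alpha$. The counterclockwise angle from the incoming edge to the outgoing edge is $\pi+\alpha$. This sector begins at an earlier neighbour and ends at a later one, so it contains an odd number of middle corners. There are only two middle corners at $v$, so it contains exactly one, and the increment is $\alpha$.

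For the second part, the Delaunay triangles meeting $\Gamma$ are the same by (a). The tour edges meeting them are the same by (b) and (L1). For each such triangle, (L2) determines the order of the endpoints of these edges up to reversal. Hence the fine triangles along $\Gamma$ and their middle corners are the same. $\square$

### 3.3 Local optimality and isolation

For a lattice point $x$, let $D=B(x,R)$ and $D^+=B(x,R+r)$. Label the points of $X$. Let $Y$ be any configuration obtained by moving the labelled points in $D$ to other positions in $D\cap Q$. By (L1), the routes for $X$ and $Y$ have the same legs at all points outside $D^+$.

Delete the waypoints in $D^+$ from the route for $Y$. The result is a cycle $\mathcal C(Y)$ on the labels and the remaining waypoints. Let $\mathcal F$ be the finite family of all such cycles. It depends only on $X\setminus D$ and on the number of points in $D$.

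Write $|\mathcal C|_X$ for the length of a cycle when the labels are placed as in $X$, and set
$$G_x(X)=|\mathcal C(X)|_X-\min_{\mathcal C\in\mathcal F}|\mathcal C|_X .$$

We compare only with cycles that the construction itself can produce. Arbitrary local improvements in different places could disconnect the tour when made together, but these cannot.

**Lemma 9.** *There is a lattice point $x$ such that $\mathbb E\,G_x\le r^Ct$ and the probability that $x$ is not regular is negligible.*

*Proof.* Let $x$ range over one residue class modulo $\lceil3R\rceil\mathbb Z^2$. For each $x$, choose a configuration $Y_x$ whose cycle attains the minimum above. Make all these changes at once, and call the result $Y$.

The construction produces a single route for $Y$. By (L1), its legs at points of each $D^+$ are those for the corresponding $Y_x$, and its other legs are those for $X$. Now delete the waypoints in every $D^+$ and return the sample points to their true positions. These operations affect disjoint sets of legs for different $x$. They therefore give a closed curve through $X$ of length at most $\mathsf{len}(X)-\sum_xG_x(X)$.

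By (1), $\sum_x\mathbb E\,G_x\le tL^2$. Sum over the residue classes, combine with Lemma 7, and apply Markov's inequality to a uniformly chosen lattice point. $\square$

We fix this $x$ from now on and write $G=G_x$. Call a configuration *good* if $x$ is regular for it and $G\le\sqrt t$. Any configuration with the law of $X$ is good outside an event of negligible probability.

A cycle in $\mathcal F$ is *$\eta$-optimal* if its length on $X$ is within $\eta$ of the minimum.

**Lemma 10.** *Let $\eta\ge t$. With probability at least $1-r^C\eta^{1/12}$, the following holds for every $v\in X\cap D$. If two $\eta$-optimal cycles both join $v$ only to sample points within distance $r$, then they give $v$ the same two neighbours.*

*Proof.* We may assume that $\eta<1$. Condition on $X\setminus D$ and on the number of points in $D$. This fixes $\mathcal F$, and the points in $D$ are independent and uniform. We may assume that $B(x,2R)$ has at most $20R^2$ points.

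Fix the positions of all labels but one. Let $f(p)$ be the minimum length over $\mathcal F$ when the remaining label is placed at $p$. Let $d(p)$ be the smaller of 1 and the distance from $p$ to the other sample points. Then $\int_Ddp/d(p)\le r^C$.

Put $s=\sqrt\eta$ and $w=(s,0)$, and let
$$S(p)=f(p+w)+f(p-w)-2f(p).$$
Since $f$ is 2-Lipschitz, $\int_DS$ reduces to a boundary term of size at most $CRs^2$.

We use the inequality $|a+w|\le|a|+\langle a,w\rangle/|a|+|w|^2/(2|a|)$. If a cycle's length has horizontal derivative $g$ at $p\in D$, it shows that moving $p$ to $p\pm w$ raises that length by at most $\pm gs+s^2/d(p)$. Applied to a minimizing cycle, this gives $S\le2s^2/d$. Hence $\int_D|S|\le r^Cs^2$.

Let $\gamma(p)$ be the largest difference between the horizontal derivatives of two $\eta$-optimal cycles. Use the cycle with the smaller derivative to bound $f(p+w)$, and the other to bound $f(p-w)$. This gives
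$$S(p)\le2\eta-\gamma(p)s+2s^2/d(p),$$
and so $\int_D\gamma\le r^C\sqrt\eta$. The same holds for vertical derivatives.

Now apply Markov's inequality and sum over the labels. Outside an event of probability $r^C\eta^{1/4}$, the gradients of any two $\eta$-optimal cycles differ by at most $\eta^{1/4}$ at every $v\in X\cap D$.

It remains to recover the neighbours from the gradient. Put $\zeta=2r\eta^{1/12}$ and exclude the event that $B(x,2R)$ contains a $\zeta$-flat triple. Let $a,b$ and $a',b'$ be the unit complex numbers pointing from $v$ to its neighbours in the two cycles. The gradients differ by $\xi=a+b-a'-b'$, up to sign. We have
$$\bar\xi=(a+b)\Big(\frac1{ab}-\frac1{a'b'}\Big)+\frac{\xi}{a'b'},\qquad (a-a')(a-b')=a\xi+a'b'-ab .$$
The first identity gives $|a+b|\,|ab-a'b'|\le2|\xi|$. The second then gives
$$|a+b|\,|a-a'|\,|a-b'|\le4|\xi|.$$
If the pairs of neighbours differ, we may suppose that the neighbour in direction $a$ is not shared. Each factor on the left is then at least $\zeta/r$. This forces $|\xi|\ge2\eta^{1/4}$, a contradiction. $\square$

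### 3.4 Rotating a disc

For a point $y$, let $e(y)$ be the shorter tour edge at the sample point nearest to $y$. Put $z=x+(2R,0)$. When $x$ is regular, define
$$\Lambda(X)=h(e(x))-h(e(z)).$$

**Lemma 11.** *Suppose that $X'$ and $X''$ each have the law of $X$ and agree outside the annulus $10r\le|p-x|\le240r$. Then $\Lambda(X')=\Lambda(X'')$ outside an event of negligible probability.*

*Proof.* Take an independent Poisson process. Use it to replace the points of $X'$ in the left half of the annulus, and then those in the right half. Each stage has the law of $X$, so we may assume that $x$ is regular throughout.

For either half, some curve in $B(x,3R)$ joins $e(x)$ to $e(z)$ while staying more than $3r$ away from that half. By Lemma 8, neither replacement changes $\Lambda$. Starting from $X''$ leads to the same final configuration. $\square$

Fix $b\ge3$, and let $M=\lceil r^b\rceil$ and $\delta=2\pi/M$. Choose $A$ so large in terms of $b$ that $\sqrt t\le\delta$ and all the negligible probabilities below are at most $\delta^2$. This is possible because their exponents do not depend on $A$ or $b$.

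For $j=1,\dots,24$, let $\rho_j$ rotate the sample points in $B(x,10jr)$ counterclockwise about $x$ through the angle $\delta$, keeping their labels. Each $\rho_j$ preserves the law of $X$ and leaves $\mathcal F$ unchanged.

**Lemma 12.** *With probability at least $1-r^C\delta^2$, where $C$ does not depend on $b$, we have $\Lambda(\rho_{24}X)=\Lambda(X)+\delta$.*

*Proof.* Let $U_j$ be the set of points within distance $r$ of the circle $|p-x|=10jr$. Call two sample points *partners* if a piece of the route of length at most $4\ell$ joins them through waypoints only. Let $F_j$ be the event that at least one of the following occurs:

- some sample point in $U_j$ has different partners for $X$ and for $\rho_jX$;
- $U_j$ contains a $\sqrt\delta$-flat triple of points of $X$.

By (L1), $F_j$ depends only on the points within distance $3r$ of the $j$th circle. The 24 events are therefore independent.

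Suppose that $X$ and $\rho_jX$ are good. The rotation changes the length of any cycle by at most $r^C\delta$. Hence $\mathcal C(X)$ and $\mathcal C(\rho_jX)$ are both $r^C\delta$-optimal for $X$. By (b), in either cycle the neighbours of a point of $D$ are its partners. Lemma 10 now gives $\Pr(F_j)\le r^C\delta^{1/12}$, and so
$$\Pr(F_1\cap\dots\cap F_{24})\le r^C\delta^2.$$

We may thus assume that some $F_j$ fails. Discarding negligible events, we also assume that $X$ and all the $\rho_iX$ are good, and that the conclusion of Lemma 10 holds with $\eta=2\sqrt t$. By Lemma 11 we may further assume that all the values $\Lambda(\rho_iX)$ coincide.

Write $\mathcal C=\mathcal C(X)$ and $\mathcal C'=\mathcal C(\rho_jX)$. The rotation changes the length of an edge only if it moves exactly one endpoint. Since $F_j$ fails, $\mathcal C$ and $\mathcal C'$ have the same edges of this kind. Therefore
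$$|\mathcal C'|_X-|\mathcal C|_X=|\mathcal C'|_{\rho_jX}-|\mathcal C|_{\rho_jX}\le G(\rho_jX)\le\sqrt t .$$
Both cycles are thus $2\sqrt t$-optimal for $X$. So every sample point in $D$ has the same tour neighbours before and after the rotation.

Follow the tour from $e(x)$ up to the first edge $e^*$ with an endpoint outside $B(x,400r)$. This is the same labelled path for $X$ and $\rho_jX$. Let the angle of rotation increase continuously from 0 to $\delta$.

Any three consecutive vertices of the path either move rigidly together or lie in $U_j$. In the second case they are not $\sqrt\delta$-flat, and each moves by at most $R\delta<\sqrt\delta/2$. In neither case do they become collinear, so all turning angles vary continuously. The edge $e(x)$ turns through $\delta$, while $e^*$ stays fixed. By the first part of Lemma 8, $h(e(x))-h(e^*)$ increases by exactly $\delta$.

The difference $h(e^*)-h(e(z))$ can be computed along a curve outside $B(x,350r)$. By the second part of Lemma 8 it does not change. Hence $\Lambda(\rho_{24}X)=\Lambda(\rho_jX)=\Lambda(X)+\delta$. $\square$

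*Proof of the lower bound in Theorem 3.* Let $C$ be the constant of Lemma 12. Take $b=\max(3,C+1)$ and choose $A$ accordingly. Apply the lemma to $\rho_{24}^kX$ for $k=0,\dots,M-1$. The total failure probability is at most $Mr^C\delta^2=4\pi^2r^C/M$, which is less than 1 for large $r$. So with positive probability
$$\Lambda(X)=\Lambda(\rho_{24}^MX)=\Lambda(X)+2\pi .$$
This contradiction shows that (1) is impossible. $\square$

## 4 The optimal tour

The optimal tour is almost surely unique, and it is a simple polygon. Its starting point $o$ is an extreme point of the convex hull of $X$. In this section $h(e)$ is the direction angle of the edge $e$, followed continuously from the first edge by adding turning angles. Reversing the tour does not change differences of $h$.

**Lemma 13.** *The pattern of a Delaunay triangle determines $h(e')-h(e)$ for any two edges $e,e'$ in it.*

*Proof.* Let $p$ and $q$ be interior points of tour edges $e$ and $e'$, with $p$ visited first. Suppose that the open segment $pq$ misses the tour. It then leaves $p$ and reaches $q$ on the same side of the tour, say the left. Let $\alpha\in(0,\pi)$ be the angle from $e$ to $q-p$, and let $\alpha'\in(0,\pi)$ be the angle from $q-p$ to $e'$.

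The part of the tour from $p$ to $q$, followed by the segment back to $p$, is a simple closed curve. The rest of the tour lies to its right and contains the extreme point $o$, so this curve runs counterclockwise. Its turning angles sum to $2\pi$ [9], and those at $p$ and $q$ are $\pi-\alpha$ and $\pi-\alpha'$. Hence $h(e')-h(e)=\alpha+\alpha'$. The right side is symmetric.

Any two edges of a pattern can be joined by a segment that avoids the sample points and crosses the tour transversally. This segment can be taken so close to the triangle that it meets only edges of the pattern. Apply the formula to its consecutive crossings. $\square$

*Proof of Theorem 4.* Suppose that a guessing rule makes fewer than $c_0L^2/r^2$ errors in expectation. We call a statement *likely* if its probability tends to 1 as $c_0\to0$ and $r\to\infty$, uniformly in $L$ and in the rule. Only a bounded number of likely statements will be used.

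Choose $x$ uniformly in the concentric square of side $L/2$, and put $\omega=(X-x)\cap B(0,50r)$. This is a Poisson process, and we now use coordinates centred at $x$. It is likely that $B(0,50r)$ contains no empty disc of radius $r/2$. By Markov's inequality, it is also likely that every Delaunay triangle inside it is guessed correctly.

Associate with a point $y$ the shortest edge in the pattern of the triangle containing $y$. Adjacent triangles share a vertex, so their patterns share an edge. By Lemma 13, the guesses along a curve therefore predict the difference of $h$ between the edges associated with its ends. We compute this prediction from the points within distance $3r$ of the curve, and set it to 0 if the guesses are inconsistent.

Let $\sigma$ be rotation through $\pi/2$, and let $z_k=\sigma^k(40r,0)$. We use the following functions of $\omega$:

- $K_k$ is the prediction along the segment from 0 to $z_k$;
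- $J_k$ is the prediction along the circular arc from $z_0$ to $z_k$;
- $\varphi$ and $\psi$ are the guessed directions, modulo $\pi$, of the edges associated with 0 and $z_0$.

It is likely that all these guesses are correct. The joint law of $x$, $X$, the tour and its starting point is invariant under a quarter turn of $Q$. Hence it is likely that
$$K_k=K_0+J_k\quad(k=1,2),\qquad K_1(\sigma\omega)=K_0(\omega),\tag{3}$$
and that, modulo $\pi$,
$$K_0\equiv\psi-\varphi,\qquad\varphi(\sigma\omega)\equiv\varphi(\omega)+\pi/2.\tag{4}$$
These statements concern $\omega$ alone, so they are likely for any configuration with the same law.

Write $\omega=(u,w)$, where $u$ is the part in $B(0,20r)$. Let $(u',w')$ be an independent copy, and set
$$\Delta(u,u',w)=K_0(u,w)-K_0(u',w).$$
The $J_k$ do not depend on $u$. By (3), it is likely that $\Delta$ can equally be computed from $K_1$ or from $K_2$.

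Replacing the left half of $w$ by that of $w'$ does not affect $K_0$. Replacing the right half does not affect $K_2$. So it is likely that $\Delta(u,u',w)=\Delta(u,u',w')$. Together with the second identity in (3), this makes it likely that
$$\Delta(u,u',w)=\Delta(\sigma u,\sigma u',\sigma w)=\Delta(\sigma u,\sigma u',w')=\Delta(\sigma u,\sigma u',w).$$

Put $\kappa(u,w)=K_0(\sigma u,w)-K_0(u,w)$. The last display says that $\kappa(u,w)=\kappa(u',w)$. Apply this with $u$ replaced by $\sigma^ku$ for $k=0,1,2,3$. The sum telescopes, so it is likely that
$$4\kappa(u',w)=\sum_{k=0}^3\kappa(\sigma^ku,w)=0 .$$
However, $\varphi$ depends only on $u$ and $\psi$ only on $w$. By (4), it is likely that $\kappa(u',w)\equiv\pi/2\pmod\pi$. These two conclusions are incompatible once $c_0$ is small and $r$ is large. $\square$

## 5 Conclusions and future work

Constructions satisfying (L1) and (L2) approach $\beta_2$ as their range grows, but the best possible error lies between two negative powers of the range. No choice of strips, local reordering rule or trained predictor within this class gives exponential convergence. The reason is that such a construction assigns a winding locally, which conflicts with the rotational symmetry of the problem.

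We have not optimized the exponent $A$, and the true decay rate of $\beta_2(r)-\beta_2$ remains open. It is also open whether (L2) can be dropped, and whether the edges of the optimal tour alone obey a bound like Theorem 4. Finally, Section 3 uses the continuous rotations of the Euclidean norm. It therefore does not cover the Manhattan metric, where the rate of convergence could be different.
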